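\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{flushleft}
{\Large\textbf{Hit rates and their local response to bias determine the perceptual geometry of an ideal observer in additive Gaussian noise}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In a Yes/No task, the formula $d'=\Phi^{-1}(\mathrm{HR})-\Phi^{-1}(\mathrm{FA})$ separates sensitivity from bias. With more alternatives, sensitivity is an array of pairwise $d'$ values, the perceptual geometry. The multialternative detection (m-ADC) model separates this array from bias by assuming independent, orthogonal channels. We allow arbitrary stimulus means and Gaussian noise with any covariance that is common to all stimuli.

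Consider an observer who is ideal apart from unknown response biases, whose stimulus means are distinct, and who uses every response. Suppose we know the hit rates at one operating point and the direction in which they start to move when each response in turn is favored. We prove that these data determine all pairwise $d'$ values, the dimension of the stimulus configuration, and all relative biases. The geometry is the unique solution of a convex program, and it depends continuously on the data.

The proof rests on a result valid for every decision rule: the attainable pairs of $z$-transformed hit rates and squared pairwise $d'$ values form a convex set. We describe this set by a complete family of sharp linear inequalities. For two alternatives they reduce to the classical bound on $d'$.

\section*{Author Summary}
Rewarding one response makes an observer more accurate on the matching stimulus and less accurate on others. This effect is usually treated as a nuisance. We show that it is also a measurement. If the noise is Gaussian and the same for all stimuli, and the observer weighs evidence optimally apart from bias, the pattern of gains and losses reveals which stimuli border one another in perceptual space and how much evidence falls near each border. Together with the hit rates, it fixes the discriminability of every pair of distinct stimuli, including pairs that share no border. If the observer is not optimal, the same calculation still gives a valid lower bound on a weighted sum of squared sensitivities.

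\section*{Introduction}

Signal detection theory describes a Yes/No decision in equal-variance Gaussian noise completely \cite{green}. Let $z_0$ and $z_1$ be the $z$-transformed rates of correct rejections and hits. Some decision rule reaches these rates if and only if
\begin{equation}\label{binary}
z_0+z_1\le d'.
\end{equation}
An observer who thresholds the likelihood ratio achieves equality, whatever the threshold. So $d'$ is the least sensitivity that can account for that observer's hit rates.

Sridharan, Steinmetz, Moore and Knudsen \cite{sridharan} asked how to separate sensitivity from bias when there are $m$ possible targets and a catch trial. They introduced the m-ADC model, proved that its parameters are unique, and showed that its decision rule is optimal when all sensitivities are equal. Their model assumes orthogonal perceptual axes, independent decision variables, stimulus-independent variance and linear boundaries. They proposed correlated channels, and optimal decisions under unequal sensitivities, as extensions.

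Without the first two assumptions, the unknown is a configuration of $m+1$ points, with $m(m+1)/2$ distances and an unknown dimension. Moving one point tilts the optimal boundaries as well as shifting them. The parameters can no longer be solved for one at a time by monotonicity. One could measure each distance in a separate two-alternative task, but that changes the task, and possibly the attentional state under study.

We show that the principle of least sensitivity behind (\ref{binary}) survives. Attainable performance is a convex set, cut out by linear inequalities that extend (\ref{binary}) (Theorems 1 and 2). For given hit rates and any connected set of weights on the stimulus pairs, exactly one geometry explains the hit rates with the least weighted squared sensitivity (Theorem 3). For an ideal observer with distinct means who uses every response, the local effect of bias supplies weights for which this geometry is the true one (Theorem 4). Gaussian noise with a common covariance is assumed throughout.

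\section*{Results}

\subsection*{The multialternative task with an arbitrary perceptual geometry}

\subsubsection*{Latent variable formulation}

Stimuli and responses are numbered $0,\dots,m$, with $m\ge1$. In a detection task, $0$ denotes the catch trial and the NoGo response. Stimulus $i$ evokes the finite-dimensional evidence
\[
\Psi=\mu_i+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma),
\]
where $\Sigma$ is positive definite. The \emph{geometry} is the array of squared pairwise sensitivities
\[
D_{ij}=d_{ij}^2=(\mu_i-\mu_j)^\top\Sigma^{-1}(\mu_i-\mu_j).
\]
A symmetric array with zero diagonal is a geometry exactly when the Gram matrix $G_{ij}=(D_{0i}+D_{0j}-D_{ij})/2$, $1\le i,j\le m$, is positive semidefinite. Geometries therefore form a closed convex cone. The \emph{dimension} of $D$ is the rank of $G$. We call $D$ \emph{separated} if the means are distinct, and \emph{nondegenerate} if its dimension is $m$.

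Let $U$ be the geometry with all off-diagonal entries equal to 1. Then $D+\epsilon U$ is nondegenerate for every $\epsilon>0$. We write $\ip{w}{D}=\sum_{i<j}w_{ij}D_{ij}$. The standard Gaussian measure and density, in any dimension, are $\gamma$ and $\varphi$, and $\Phi$ is the normal distribution function.

A decision rule is any measurable, possibly randomized, choice of a response $Y$ from $\Psi$. Its hit rates are $p(Y=i\mid\text{stimulus }i)$, which include the correct-rejection rate. A vector $h\in[0,1]^{m+1}$ is \emph{attainable} at $D$, written $h\in\A(D)$, if some rule has hit rates at least $h$ in every coordinate. We also call $z\in\R^{m+1}$ attainable if $(\Phi(z_i))_i$ is.

Attainability depends only on $D$. Indeed, after whitening, directions orthogonal to the affine hull of the means serve only as a source of randomization. We may thus take $\Sigma=I$ on $\R^m$, $\mu_0=0$, and the columns of $G^{1/2}$ as the other means.

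The evidence distributions have the same null sets. Hence an attainable vector with positive coordinates has all coordinates below 1, and its $z$-scores are finite. Such a vector lies on the \emph{ROC surface} if no attainable vector exceeds it in every coordinate.

\subsubsection*{Ideal observers and the effect of bias}

Let $T$ be a separated geometry with whitened means $v_0,\dots,v_m\in\R^m$. Put
\[
\ell_{ij}=|v_j-v_i|,\qquad n_{ij}=(v_j-v_i)/\ell_{ij}.
\]
Given biases $\pi_0,\dots,\pi_m>0$, the \emph{ideal observer} $(T,\pi)$ gives the response that maximizes $\pi_i\varphi(\Psi-v_i)$. Only the ratios of the $\pi_i$ matter, and they need not match the true priors or rewards. The observer is \emph{active} if it uses every response, that is, if all its hit rates are positive.

\begin{quote}
\textbf{Lemma 1}
\begin{enumerate}[(a)]
\item $\A(D)$ is compact and convex, and $\A(D)\subset\A(D+\epsilon U)$ for $\epsilon>0$. The set of attainable pairs $(h,D)$ is closed. If a vector exceeding $h$ in every coordinate is attainable at $D$, then $h$ is attainable at all geometries near $D$.
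\item Let $T$ be separated and let $h\in\A(T)$ be positive. If $h$ maximizes $\pi\cdot h$ over $\A(T)$ for some nonzero $\pi\ge0$, then $\pi>0$ and $h$ is the hit-rate vector of $(T,\pi)$. Such a $\pi$ exists whenever $h$ lies on the ROC surface. In every case $h\le h'$ for some $h'$ on the ROC surface.
\end{enumerate}
\end{quote}

It will be useful to give every ordered pair of responses its own criterion. For real numbers $c=(c_{ij})_{i\ne j}$, define
\begin{equation}\label{H}
K_i(T,c)=\{y\in\R^m: n_{ij}\cdot y<c_{ij}\text{ for all }j\ne i\},\qquad H_i(T,c)=\gamma(K_i(T,c)).
\end{equation}
For fixed $T$, both $\Phi^{-1}(H_i)$ and $\log H_i$ are concave in $c$ (Methods). Comparing Gaussian densities shows that the ideal observer responds $i$ on $v_i+K_i(T,c^*)$, where
\begin{equation}\label{cstar}
c^*_{ij}=\frac{\ell_{ij}}2+\frac{\log(\pi_i/\pi_j)}{\ell_{ij}},\qquad c^*_{ij}+c^*_{ji}=\ell_{ij}.
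\end{equation}
Its hit rates are therefore $H_i(T,c^*)$.

Let $B_{ij}$ be the set of evidence values at which responses $i$ and $j$ tie and strictly beat all others. It is a relatively open part of a hyperplane. Call $i$ and $j$ \emph{neighbors} if it is nonempty. With $\sigma$ denoting surface measure, the \emph{boundary weights} are
\begin{equation}\label{J}
J_{ij}=\frac{\pi_i}{\ell_{ij}}\int_{B_{ij}}\varphi(x-v_i)\,d\sigma(x).
\end{equation}
The tie on $B_{ij}$ gives $J_{ij}=J_{ji}$, and $J_{ij}>0$ exactly for neighbors.

\begin{quote}
\textbf{Lemma 2}\ \ For an active ideal observer, the graph of neighbors is connected. Each $H_i(T,\cdot)$ is differentiable at $c^*$, with $\pi_i\,\partial H_i/\partial c_{ij}=\ell_{ij}J_{ij}$. The hit rates satisfy
\begin{equation}\label{jac}
\frac{\partial h_i}{\partial\log\pi_j}=-\frac{J_{ij}}{\pi_i}\quad(j\ne i),\qquad
\frac{\partial h_i}{\partial\log\pi_i}=\frac1{\pi_i}\sum_{j\ne i}J_{ij}.
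\end{equation}
\end{quote}

\subsection*{Convexity of attainable performance}

The first two theorems make no assumption about the decision rule.

\begin{quote}
\textbf{Theorem 1 (convexity)}\ \ Let $D^0,D^1$ be any geometries and let $0\le\lambda\le1$. If $z^0$ is attainable at $D^0$ and $z^1$ is attainable at $D^1$, then $(1-\lambda)z^0+\lambda z^1$ is attainable at $(1-\lambda)D^0+\lambda D^1$.

\medskip
\textbf{Theorem 2 (multialternative $d'$ inequalities)}\ \ A vector $z\in\R^{m+1}$ is attainable at a geometry $D$ if and only if
\begin{equation}\label{main}
\boxed{\ \sum_{i=0}^m\pi_i\,\varphi(z_i^*)\,(z_i-z_i^*)\ \le\ \frac12\sum_{i<j}J_{ij}\,(D_{ij}-T_{ij})\ }
\end{equation}
for every active ideal observer $(T,\pi)$. Here $z^*$ and $J$ are that observer's $z$-transformed hit rates and boundary weights.
\end{quote}

Each inequality is an equality at $(z^*,T)$. For $m=1$ it reads $z_0+z_1\le(d^2+\ell^2)/(2\ell)$, and taking the infimum over $\ell>0$ gives (\ref{binary}).

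\subsubsection*{Comparing an observer with a reference geometry}

The difficulty is that different geometries have decision regions of different shapes. We remove it by reproducing the hit rates of any observer with regions of one prescribed shape.

A \emph{budget} is a symmetric array of numbers $e_{ij}>0$, $i\ne j$. Criteria $c$ \emph{meet} the budget if $c_{ij}+c_{ji}=e_{ij}$ for all pairs. For a separated reference geometry $T$ and any geometry $D$, set
\begin{equation}\label{budget}
e_{ij}(T,D)=\frac{D_{ij}+T_{ij}}{2\ell_{ij}}.
\end{equation}
This budget is affine in $D$, and $e(T,T)=\ell$. For fixed $\omega_0,\dots,\omega_m>0$, define
\[
V(T,e)=\max_{c\text{ meets }e}\ \sum_i\omega_i\log H_i(T,c).
\]
Let $\Delta_{ij}(T,e)\ge0$ be the increase in $V$ when $e_{ij}=e_{ji}$ is raised by 1.

\begin{quote}
\textbf{Lemma 3}\ \ On separated geometries and budgets, $V$ is finite, attained and continuous. If a positive vector $h$ is attainable at a separated geometry $D$, then $V(D,d)\ge\sum_i\omega_i\log h_i$.

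\medskip
\textbf{Lemma 4}\ \ Let $T,D$ be nondegenerate, $T_s=(1-s)T+sD$, and $e_s=e(T_s,D)$. Fix a pair $k\ne l$ and a number $\eta\ge0$ with $\Delta_{kl}(T_s,e_s)\ge\eta$ for all $s\in[0,1]$. Then
\[
V(T,e(T,D))\ \ge\ V(D,d)+\eta\,\frac{(d_{kl}-\ell_{kl})^2}{2\ell_{kl}}.
\]

\textbf{Lemma 5}\ \ Let a positive vector $h$ be attainable at a geometry $D$. For every separated $T$, some criteria $c$ meeting $e(T,D)$ satisfy $H_i(T,c)\ge h_i$ for all $i$.
\end{quote}

Lemma 4 is the central step. The choice $\eta=0$ is always allowed, so among reference geometries the true one is the least favorable. Lemma 5 turns this into a statement about all hit rates at once. The lemmas are proved in the Appendix.

\subsubsection*{Proof of Theorem 1}

Let $z,D$ be the two averages. Take the reference geometry $T=D+\epsilon U$ with $\epsilon>0$.
\begin{enumerate}[(i)]
\item For $k=0,1$, Lemma 5 gives criteria $c^k$ meeting $e(T,D^k)$ with $H_i(T,c^k)\ge\Phi(z_i^k)$.
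\item Put $c=(1-\lambda)c^0+\lambda c^1$. Concavity of $\Phi^{-1}(H_i)$ gives $H_i(T,c)\ge\Phi(z_i)$.
\item Since (\ref{budget}) is affine in $D$, we have $c_{ij}+c_{ji}=e_{ij}(T,D)\le\ell_{ij}$.
\item The sets $v_i+K_i(T,c)$ are disjoint. A point $x$ in the $i$th and $j$th sets would satisfy $n_{ij}\cdot(x-v_i)<c_{ij}$ and $n_{ij}\cdot(v_j-x)<c_{ji}$. Adding these gives $\ell_{ij}<c_{ij}+c_{ji}$, contrary to (iii).
\item A rule that responds $i$ on the $i$th set attains $z$ at $D+\epsilon U$. Let $\epsilon\to0$ and use Lemma 1(a).\done
\end{enumerate}

\subsubsection*{Proof of Theorem 2}

Suppose $z$ is attainable at $D$, and take $c$ from Lemma 5. The concave function $\Phi^{-1}(H_i)$ lies below its tangent at $c^*$. By Lemma 2,
\[
\pi_i\varphi(z_i^*)(z_i-z_i^*)\le\sum_{j\ne i}\ell_{ij}J_{ij}(c_{ij}-c_{ij}^*).
\]
Sum over $i$. Each pair contributes $\ell_{ij}J_{ij}(e_{ij}(T,D)-\ell_{ij})=\frac12J_{ij}(D_{ij}-T_{ij})$, which proves (\ref{main}).

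Now suppose $z$ is not attainable at $D$. By closedness it is not attainable at $T=D+\epsilon U$ for some $\epsilon>0$. Guessing attains every $h$ with $\sum_i h_i\le1$. So there is a least $t$ for which $z_i^*=z_i-t$ is attainable at $T$, and $t>0$. By minimality this point lies on the ROC surface, so it belongs to an active ideal observer $(T,\pi)$. For that observer the left side of (\ref{main}) is positive and the right side is negative.\done

\subsection*{Parameter estimation and uniqueness}

Let $h\in(0,1)^{m+1}$. Let $w_{ij}=w_{ji}\ge0$ be \emph{connected} weights, meaning that the pairs with $w_{ij}>0$ form a connected graph on $\{0,\dots,m\}$. Consider the problem
\begin{equation}\label{prog}
\boxed{\ \text{minimize }\ \sum_{i<j}w_{ij}D_{ij}\ \text{ over all geometries $D$ with }h\in\A(D).\ }
\end{equation}
By Theorem 1 this is a convex program. Its constraints are $G\succeq0$ and the linear inequalities (\ref{main}). For any observer with hit rates $h$, ideal or not, its value is a lower bound on $\ip{w}{D}$, and no larger bound follows from $h$ alone.

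\begin{quote}
\textbf{Theorem 3 (uniqueness)}\ \ For every $h\in(0,1)^{m+1}$ and all connected weights $w$, problem (\ref{prog}) has exactly one solution. The solution depends continuously on $(h,w)$.

\medskip
\textbf{Theorem 4 (recovery of sensitivity and bias)}\ \ Let $(T,\pi)$ be an active ideal observer, with $T$ separated and of any dimension. Let $h$ be its hit rates, and let
\[
R_{ij}=\beta_j\,\frac{\partial h_i}{\partial\log\pi_j},\qquad 0\le i,j\le m,
\]
where the $\beta_j>0$ are unknown. Then $h$ and $R$ determine $T$ and the ratios of the $\pi_i$, as follows.
\begin{enumerate}[(a)]
\item The left null space of $R$ is spanned by $\pi$. The right null space is spanned by a positive vector $r$.
\item $T$ is the unique solution of (\ref{prog}) with $w_{ij}=-\pi_iR_{ij}r_j$ for $i\ne j$.
\end{enumerate}
\end{quote}

Column $j$ of $R$ is the direction in which the hit rates move when response $j$ alone is slightly favored. Because the $\beta_j$ are arbitrary, the experimenter need not know how much bias a given reward induces. For $m=1$, part (b) is the formula $d'=z_0+z_1$.

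In a low-dimensional geometry many pairs are not neighbors, and their distances do not appear in the objective. Theorem 4 recovers those distances too. This requires two further lemmas.

\begin{quote}
\textbf{Lemma 6}\ \ Let an active ideal observer $(T,\pi)$ have hit rates $h$ and boundary weights $J$. If $h\in\A(D)$ and $\ip{J}{D-T}=0$, then $D_{ij}=T_{ij}$ for every pair of neighbors.

\medskip
\textbf{Lemma 7}\ \ Let $D^0,D^1$ be geometries, $D^\lambda=(1-\lambda)D^0+\lambda D^1$, and $\pi>0$. Suppose that for every $\lambda\in(0,1)$ the geometry $D^\lambda$ is separated, the observer $(D^\lambda,\pi)$ is active, and $D^0_{ij}=D^1_{ij}$ for all neighbors of that observer. Then $D^0=D^1$.
\end{quote}

\subsubsection*{I. Proof of Theorem 3}

\paragraph*{I-A. Existence.}
At the geometry $MU$, the hit rates of the nearest-mean rule tend to 1 as $M\to\infty$. So the feasible set is nonempty, and it is closed by Lemma 1(a). A bound on $\ip wD$ bounds the distances along a connected graph, and hence all distances by the triangle inequality. A minimizer therefore exists. In the same way, $\ip wD>0$ whenever $D\ne0$.

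\paragraph*{I-B. Uniqueness.}
Suppose $D^0\ne D^1$ are minimizers, and let $D^\lambda$ be the segment joining them.
\begin{enumerate}[(i)]
\item By Theorem 1, each $D^\lambda$ is a minimizer. For $0<\lambda<1$ it is nonzero, so $h$ is not attainable at $\rho D^\lambda$ for any $0\le\rho<1$.

\item Merge stimuli that are at distance zero in both $D^0$ and $D^1$, and add their required hit rates. Attainability at each $\rho D^\lambda$ is unchanged: responses can be pooled, and a pooled response can be split at random in proportion to the $h_i$. At least two stimuli remain, and the merged $D^0,D^1$ still differ. From now on we use the merged task, in which $D^\lambda$ is separated for $0<\lambda<1$.

\item By (i) and Lemma 1(a), $h$ lies on the ROC surface of $D^{1/2}$. It is thus the hit-rate vector of an active observer $(D^{1/2},\pi)$, with boundary weights $J$. Apply (\ref{main}) to $h$ at $D^0$ and at $D^1$. The two right sides are nonnegative and opposite, so $\ip J{D^1-D^0}=0$.

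\item Fix $\lambda\in(0,1)$ and put $z=\Phi^{-1}(h)$. By (iii) and (\ref{main}), every $z'$ attainable at $D^\lambda$ satisfies $\sum_i\pi_i\varphi(z_i)(z_i'-z_i)\le0$. Given $h'\in\A(D^\lambda)$, apply this to $z'=\Phi^{-1}(h+t(h'-h))$ and differentiate at $t=0^+$. The result is $\pi\cdot(h'-h)\le0$. By Lemma 1(b), $h$ is the hit-rate vector of $(D^\lambda,\pi)$, with the same $\pi$ for every $\lambda$.

\item Let $J^\lambda$ be the boundary weights of $(D^\lambda,\pi)$. As in (iii), applying (\ref{main}) at both endpoints gives $\ip{J^\lambda}{D^1-D^\lambda}=0$. By Lemma 6, $D^1_{ij}=D^\lambda_{ij}$, and hence $D^1_{ij}=D^0_{ij}$, for the neighbors of this observer.

\item Lemma 7 now gives $D^0=D^1$, which was excluded.
\end{enumerate}

\paragraph*{I-C. Continuity.}
Let $(h^n,w^n)\to(h,w)$, with solutions $D^n$ and $D$, and put $z=\Phi^{-1}(h)$. Choose $M$ so that $(z_i+1)_i$ is attainable at $MU$. For $0<\theta<1$, Theorem 1 shows that $(z_i+\theta)_i$ is attainable at $(1-\theta)D+\theta MU$. That geometry is feasible for $h^n$ when $n$ is large. Letting $\theta\to0$ gives $\limsup_n\ip{w^n}{D^n}\le\ip wD$.

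Eventually $w^n\ge w/2$, so the $D^n$ are bounded. Each of their limit points is feasible for $h$ and costs at most $\ip wD$. By uniqueness it equals $D$.\done

\subsubsection*{II. Proof of Theorem 4}
\begin{enumerate}[(i)]
\item Let $L$ be the graph Laplacian with $L_{ij}=-J_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\ne i}J_{ij}$. By (\ref{jac}), $R=\operatorname{diag}(\pi)^{-1}L\operatorname{diag}(\beta)$.
\item The graph is connected, so the kernel of $L$ consists of the constant vectors. This proves (a), with $r_j$ proportional to $1/\beta_j$.
\item However the two positive null vectors are normalized, $w$ is a positive multiple of $J$.
\item If $h\in\A(D)$, then (\ref{main}) with $z=z^*$ gives $\ip JD\ge\ip JT$. So $T$ solves (\ref{prog}), and by Theorem 3 it is the only solution.\done
\end{enumerate}

In an experiment, the columns of $R$ would be estimated by normalized finite differences. One can replace the null vectors by the singular vectors of the smallest singular value, signed to have positive sums, and then symmetrize $w$ and set its negative entries to zero. These operations are continuous at the true $R$, because zero is a simple singular value. By Theorem 3, the estimated geometry converges to $T$ whenever the estimates of $h$ and of the normalized columns converge.

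\subsection*{A bound for the m-ADC model that holds for every decision rule}

In the m-ADC structural model \cite{sridharan}, $D_{0i}=d_i^2$ and $D_{ij}=d_i^2+d_j^2$ for distinct $i,j\ge1$. Convexity gives a closed-form bound on the root-mean-square sensitivity $\bar d=(m^{-1}\sum_{i\ge1}d_i^2)^{1/2}$.

\begin{quote}
\textbf{Corollary}\ \ In this model, let any decision rule have hit rates $h\in(0,1)^{m+1}$. Define $c$ by $\Phi(c)^m=h_0$, and put $\bar z=m^{-1}\sum_{i\ge1}\Phi^{-1}(h_i)$. Then
\[
\Phi(\bar z)\le\int_{c-\bar d}^\infty\Phi(t+\bar d)^{m-1}\varphi(t)\,dt.
\]
Equality holds for the m-ADC rule with equal sensitivities and equal criteria.
\end{quote}

To prove this, average over all relabelings of the $m$ locations. By Theorem 1, the vector $(h_0,\Phi(\bar z),\dots,\Phi(\bar z))$ is attainable when every $d_i=\bar d$. In that geometry the m-ADC rule with common criterion $c$ has correct-rejection rate $h_0$, and the integral is its hit rate. It maximizes $\pi\cdot h$ for $\pi=(e^{c\bar d-\bar d^2/2},1,\dots,1)$, including when $\bar d=0$. The inequality follows.\done

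The integral increases with $\bar d$. So when $\bar z$ is at or above the level for $\bar d=0$, solving the equal-parameter m-ADC equations for $h_0$ and $\Phi(\bar z)$ never overestimates the root-mean-square sensitivity.

\section*{Discussion}

Theorem 4 gives a way to decide whether a cue or a neural perturbation changes sensitivity, bias or both, without assuming independent channels. One probes the observer with small biases in each condition and compares the recovered pairs $(T,\pi)$. A change in the angles between stimulus representations is detected as well as a change in their lengths.

\subsection*{Assumptions and extensions}

Of the four assumptions listed in \cite{sridharan}, Theorems 1--3 keep only the stimulus-independent variance of the Gaussian noise. Theorem 4 also requires that the observer be ideal up to bias, and that each probe change one $\pi_j$ and nothing else. The m-ADC rule with unequal sensitivities is not ideal, so it falls under Theorems 1--3 but not Theorem 4. Correlated noise and oblique stimulus axes enter only through $D$ and are not distinguished from each other.

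Exact recovery uses derivatives. We have not shown that a single confusion matrix, or one finite bias step per response, identifies the geometry. The convexity theorem concerns hit rates and makes no claim about individual misidentification rates. We also give no bound on the number of trials needed, or on the time needed to solve (\ref{prog}).

\subsection*{Relationship to previous work}

Oblique signal vectors go back to Tanner \cite{tanner}, and optimal multialternative boundaries to Middleton and Van Meter \cite{middleton}. DeCarlo \cite{decarlo} and Sridharan et al.\ \cite{sridharan} treated bias with independent channels. General recognition theory allows correlated evidence \cite{ashby}, but its identifiability problems are well documented \cite{silbert}. Multiclass ROC surfaces were studied by Scurfield \cite{scurfield} and He et al.\ \cite{he}. It is elementary that the \emph{whole} surface determines the geometry, since letting all but two biases tend to zero gives a binary task. Theorem 4 needs only local information at one arbitrary point.

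When the shape of the geometry is fixed, convexity on the $z$ scale follows directly from Ehrhard's inequality \cite{ehrhard}. The new content of Theorem 1 is that the shape may vary. Interpolating between covariances is Slepian's method \cite{slepian}. It compares geometries whose distances all move in one direction, whereas (\ref{main}) trades increases against decreases. Mulgund \cite{mulgund1,mulgund2} proved that the regular simplex is the best equal-energy signal set, with or without a no-signal state. Those results identify one symmetric optimum, and ours describe every geometry and operating point. Theorem 1 fails for untransformed hit rates: averaging over relabelings would then prove the strong simplex conjecture, which Steiner disproved \cite{steiner}.

The closest mathematical work concerns multi-bubble isoperimetry, following Milman and Neeman \cite{milman}. Wang \cite{wang} proved that the value of a fixed-mass assignment problem on the sphere is concave in the Gram matrix of its sites; see also \cite{critical,lu}. That proof combines a covariance bound with rotations that cancel the flux through each interface. The use of log-concavity on each facet and the balancing of facet weights in Lemma 4 are counterparts of those two steps. Wang's theorem partitions a single measure, which is analogous to the limit of vanishing sensitivity. Here each region is measured under its own stimulus, at any sensitivity, and the hit rates vary as well.

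Problem (\ref{prog}) resembles semidefinite unfolding, which builds a configuration from distances between neighbors \cite{weinberger}, although here no distance is observed. Lemma 7 uses the standard lifting of a power diagram \cite{aurenhammer}. It excludes the obstruction known in rigidity theory as a conic at infinity \cite{connelly}.

\subsection*{Conclusion}

For an active ideal observer with distinct means in additive Gaussian noise, the perceptual geometry is the unique least sensitive explanation of the hit rates, once each stimulus pair is weighted by its boundary weight. Those weights can be read from the local effect of bias. The binary formula for $d'$ is the case of two alternatives.

\section*{Methods}

\subsection*{Inequalities used}

\emph{Ehrhard's inequality} \cite{ehrhard}. For convex sets $K,K'$ with Gaussian measures in $(0,1)$ and for $0\le\lambda\le1$,
\[
\Phi^{-1}\big(\gamma((1-\lambda)K+\lambda K')\big)\ge(1-\lambda)\Phi^{-1}(\gamma(K))+\lambda\Phi^{-1}(\gamma(K')).
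\]
The set $(1-\lambda)K_i(T,c)+\lambda K_i(T,c')$ lies in $K_i(T,(1-\lambda)c+\lambda c')$. So $\Phi^{-1}(H_i)$ is concave in $c$, with value $-\infty$ where $H_i=0$. Since $\log\Phi$ is increasing and concave, $\log H_i$ is concave too.

\emph{Pr\'ekopa's theorem} \cite{prekopa}. Integrating a log-concave function over some of its variables leaves a log-concave function. In particular, if $W$ is a convex set with nonempty interior in a Euclidean space, the smooth function
\begin{equation}\label{Lambda}
\Lambda(\xi)=\log\int_W e^{-|u-\xi|^2/2}\,du
\end{equation}
is concave. Its gradient is the mean of $u-\xi$ under the normalized integrand.

\subsection*{Linking hit rates to moving boundaries}

The probability $H_i$ is unchanged by rigid motions of the $v_i$. Choosing the $v_i$ from the square root of the Gram matrix makes them continuous in $T$, and smooth where $T$ is nondegenerate. By dominated convergence, $H_i$ is continuous in $(T,c)$ on separated geometries.

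Let $T$ be nondegenerate and fix $i$. The matrix $N$ with rows $n_{ij}$, $j\ne i$, is invertible. Writing $c_i=(c_{ij})_{j\ne i}$,
\[
H_i=|\det N|^{-1}\int_{(0,\infty)^m}\varphi\big(N^{-1}(c_i-u)\big)\,du.
\]
Hence $H_i$ is positive and smooth in $(T,c)$.

When $N$ and $c_i$ move, the point $y=N^{-1}(c_i-u)$ has velocity $b(y)=N^{-1}(\dot c_i-\dot Ny)$. Differentiating under the integral gives $\dot H_i=\int_{K_i}\operatorname{div}(\varphi b)$. Let $F_{ij}$ be the facet of $K_i$ with outer normal $n_{ij}$. By Gaussian decay and the divergence theorem,
\begin{equation}\label{var}
\dot H_i=\sum_{j\ne i}\int_{F_{ij}}(\dot c_{ij}-\dot n_{ij}\cdot y)\,\varphi(y)\,d\sigma(y).
\end{equation}
For $m=1$, facets are points and $\sigma$ is counting measure.

\begin{thebibliography}{99}
\bibitem{green} Green DM, Swets JA (1966) Signal Detection Theory and Psychophysics. New York: Wiley.
\bibitem{sridharan} Sridharan D, Steinmetz NA, Moore T, Knudsen EI (2013) A mathematical model for distinguishing bias from sensitivity effects in multialternative detection tasks. arXiv:1310.4219. Revised version: Journal of Vision 14(9): 16 (2014).
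\bibitem{tanner} Tanner WP (1956) Theory of recognition. Journal of the Acoustical Society of America 28: 882--888.
\bibitem{middleton} Middleton D, Van Meter D (1955) On optimum multiple-alternative detection of signals in noise. IRE Transactions on Information Theory 1: 1--9.
\bibitem{decarlo} DeCarlo LT (2012) On a signal detection approach to m-alternative forced choice with bias, with maximum likelihood and Bayesian approaches to estimation. Journal of Mathematical Psychology 56: 196--207.
\bibitem{ashby} Ashby FG, Townsend JT (1986) Varieties of perceptual independence. Psychological Review 93: 154--179.
\bibitem{silbert} Silbert NH, Thomas RD (2016) Identifiability and testability in GRT with individual differences. arXiv:1606.05598.
\bibitem{scurfield} Scurfield BK (1996) Multiple-event forced-choice tasks in the theory of signal detectability. Journal of Mathematical Psychology 40: 253--269.
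\bibitem{he} He X, Metz CE, Tsui BMW, Links JM, Frey EC (2006) Three-class ROC analysis: a decision theoretic approach under the ideal observer framework. IEEE Transactions on Medical Imaging 25: 571--581.
\bibitem{ehrhard} Ehrhard A (1983) Sym\'etrisation dans l'espace de Gauss. Mathematica Scandinavica 53: 281--301.
\bibitem{slepian} Slepian D (1962) The one-sided barrier problem for Gaussian noise. Bell System Technical Journal 41: 463--501.
\bibitem{mulgund1} Mulgund A (2026) Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
\bibitem{mulgund2} Mulgund A (2026) Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
\bibitem{steiner} Steiner M (1994) The strong simplex conjecture is false. IEEE Transactions on Information Theory 40: 721--731.
\bibitem{milman} Milman E, Neeman J (2022) The Gaussian double-bubble and multi-bubble conjectures. Annals of Mathematics 195: 89--206.
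\bibitem{wang} Wang Z (2026) Sullivan's multi-bubble isoperimetric conjecture and its spherical analogue. arXiv:2612.10723.
\bibitem{critical} The critical case of the spherical and Euclidean multi-bubble inequalities (2026). arXiv:2612.13811.
\bibitem{lu} Lu C, Wang G, Wang G, Xia C, Zhang X (2026) L\'evy--Gromov isoperimetric inequalities for clusters. arXiv:2612.38858.
\bibitem{weinberger} Weinberger KQ, Saul LK (2006) Unsupervised learning of image manifolds by semidefinite programming. International Journal of Computer Vision 70: 77--90.
\bibitem{aurenhammer} Aurenhammer F (1987) Power diagrams: properties, algorithms and applications. SIAM Journal on Computing 16: 78--96.
\bibitem{connelly} Connelly R (2005) Generic global rigidity. Discrete and Computational Geometry 33: 549--563.
\bibitem{prekopa} Pr\'ekopa A (1973) On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34: 335--343.
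\bibitem{rockafellar} Rockafellar RT (1970) Convex Analysis. Princeton University Press.
\end{thebibliography}

\appendix
\section*{Supporting Information: Appendix}
\section{Proofs of the lemmas}

\subsection{Proof of Lemma 1: Attainable hit rates}

(a) A rule is a measurable map $f$ from $\R^m$ to the probability vectors on $\{0,\dots,m\}$. These maps form a convex, weak-$*$ compact subset of $L^\infty$. The hit rates $\int f_i(x)\varphi(x-\mu_i)\,dx$ are continuous linear functionals of $f$. So $\A(D)$ is compact and convex.

The geometry $D+\epsilon U$ is realized by appending to $\mu_i$ the $i$th basis vector of $\R^{m+1}$, multiplied by $\sqrt{\epsilon/2}$. A rule can ignore the new coordinates, which gives the inclusion.

If $D'\to D$, the means chosen from the Gram square roots converge. The evidence distributions then converge in total variation, so the hit rates converge uniformly over all rules. Together with compactness, this gives the last two assertions.

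(b) Take a rule with hit rates $\tilde h\ge h$. It also maximizes
\[
\int\sum_i f_i(x)\,\pi_i\varphi(x-v_i)\,dx.
\]
So for almost every $x$ it chooses only responses with the largest score $\pi_i\varphi(x-v_i)$. The largest score is positive and every $\tilde h_i>0$, so every $\pi_i>0$. Then $\pi\cdot\tilde h=\pi\cdot h$ forces $\tilde h=h$. Ties have measure zero because the means are distinct, so the rule is the ideal observer almost everywhere.

If $h$ lies on the ROC surface, separating $\A(T)$ from the open convex set $h+(0,\infty)^{m+1}$ gives a suitable $\pi$. In general, add the largest constant to all coordinates of $h$ that keeps it attainable. The result lies on the ROC surface.\done

\subsection{Proof of Lemma 2: Variation of hit rates with bias}

For distinct $i,j,k$, the hyperplane on which $i$ ties with $j$ differs from the one on which $i$ ties with $k$. Otherwise the affine differences of their log scores would be proportional. One of the three log scores would then be a convex combination of the other two and would never win strictly, contrary to activity.

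Three-way ties therefore lie in finitely many affine subspaces of codimension at least two. A generic segment between interior points of two response regions avoids them and passes only between neighbors. So the graph is connected.

Let $Z$ be a standard Gaussian vector. With all criteria except $c_{ij}$ held at $c^*$,
\[
H_i=\int_{-\infty}^{c_{ij}}\varphi(t)g(t)\,dt,\qquad
g(t)=p\big(n_{ik}\cdot Z<c^*_{ik}\text{ for all }k\ne i,j\ \big|\ n_{ij}\cdot Z=t\big).
\]
A constraint with $n_{ik}\ne\pm n_{ij}$ involves a conditional Gaussian of positive variance. A constraint with $n_{ik}=\pm n_{ij}$ is deterministic, and it does not switch at $t=c^*_{ij}$ because the hyperplanes differ. Hence $g$ is continuous at $c^*_{ij}$, and
\[
\frac{\partial H_i}{\partial c_{ij}}=\varphi(c^*_{ij})g(c^*_{ij})=\int_{B_{ij}}\varphi(x-v_i)\,d\sigma(x)=\frac{\ell_{ij}J_{ij}}{\pi_i}.
\]
The function $\log H_i$ is concave and finite near $c^*$. A concave function whose partial derivatives exist at a point is differentiable there \cite[Theorem 25.2]{rockafellar}. The chain rule applied to (\ref{cstar}) gives (\ref{jac}).\done

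\subsection{Proof of Lemma 3: Existence of optimal criteria}

With $c=e/2$, each $K_i$ contains the open ball of radius $\min e_{ij}/2$ about the origin. So $V\ge-C$, with $C$ independent of $T$ and locally bounded in $e$.

All terms of the objective are nonpositive, and $H_i\le\Phi(c_{ij})$. Criteria with value at least $-C$ thus satisfy $\Phi(c_{ij})\ge\exp(-C/\omega_i)$. They are bounded below, and the budget bounds them above.

Write $c=e/2+\kappa$ with $\kappa_{ij}=-\kappa_{ji}$. For $e$ in a compact set of budgets, the maximization may be restricted to one compact set of $\kappa$. Then $\exp V$ is the maximum over that set of the continuous function $\prod_iH_i^{\omega_i}$. It is attained, positive and continuous.

For the last assertion, Lemma 1(b) gives an ideal observer at $D$ with hit rates at least $h$. By (\ref{cstar}), its criteria meet the budget $d$.\done

\subsection{Proof of Lemma 4: Monotonic variation along a path of geometries}

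Within this proof, $\ell_{ij}$, $n_{ij}$ and $e_{ij}$ refer to $T_s$, and a dot denotes $d/ds$. Since $D-T_s=(1-s)(D-T)$,
\begin{equation}\label{path}
\dot\ell_{ij}=\frac{D_{ij}-T_{ij}}{2\ell_{ij}}=\frac{e_{ij}-\ell_{ij}}{1-s},\qquad
\dot e_{ij}=-\frac{(1-s)(D_{ij}-T_{ij})^2}{4\ell_{ij}^3}\le0\qquad(s<1).
\end{equation}
Put $f(s,\kappa)=\sum_i\omega_i\log H_i(T_s,e_s/2+\kappa)$ and $g(s)=\max_\kappa f(s,\kappa)=V(T_s,e_s)$. Every $T_s$ is nondegenerate, so $f$ is smooth. The maximum is attained in a fixed compact set, so $g$ is Lipschitz.

Fix $s\in(0,1)$ at which $g$ is differentiable, and a maximizer $\kappa$ with criteria $c$. The function $g-f(\cdot,\kappa)$ is nonnegative and vanishes at $s$. Hence $g'(s)=\partial_sf(s,\kappa)$.

\emph{Step 1: opposite facets have equal weights.} By (\ref{var}), the derivative of the objective in $c_{ij}$ is
\[
a_{ij}=\frac{\omega_i}{H_i}\int_{F_{ij}}\varphi\,d\sigma>0.
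\]
Optimality in $\kappa_{ij}$ gives $a_{ij}=a_{ji}$. By concavity, criteria meeting any other budget $e'$ have value at most $g(s)+\sum_{i<j}a_{ij}(e'_{ij}-e_{ij})$. In particular,
\begin{equation}\label{eta}
a_{kl}\ge\Delta_{kl}(T_s,e_s)\ge\eta.
\end{equation}

\emph{Step 2: opposite facets are translates of one convex set.} For each $i$, the vectors $n_{ij}$, $j\ne i$, form a basis. Define $x_i\in\R^m$ by $n_{ij}\cdot x_i=-c_{ij}$ for all $j\ne i$. Then
\[
K_i=\{u: v_i\cdot u>v_j\cdot u\text{ for all }j\ne i\}-x_i,\qquad n_{ij}\cdot(x_j-x_i)=c_{ij}+c_{ji}=e_{ij}.
\]
Let $W_{ij}=W_{ji}$ be the cone on which $v_i\cdot u=v_j\cdot u=\max_p v_p\cdot u$. It is convex, has nonempty interior in the hyperplane $n_{ij}^\perp$, and satisfies
\[
F_{ij}=W_{ij}-x_i,\qquad F_{ji}=W_{ij}-x_j.
\]
Let $P_{ij}$ be the orthogonal projection onto $n_{ij}^\perp$, and let $\Lambda_{ij}$ be the function (\ref{Lambda}) for $W_{ij}$ in that hyperplane. Let $\bar y_{ij}$ be the mean of $y$ on $F_{ij}$ under the normalized measure $\varphi\,d\sigma$. The normal component of $x_i$ contributes only a constant factor to this measure. Therefore
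\begin{equation}\label{bary}
P_{ij}\bar y_{ij}=\nabla\Lambda_{ij}(P_{ij}x_i),\qquad P_{ij}\bar y_{ji}=\nabla\Lambda_{ij}(P_{ij}x_j).
\end{equation}

\emph{Step 3: the translations supply a motion of the means.} Each $H_i$ depends on the means only through their distances. To compute $\partial_sf$, we may thus use any velocities $\dot v_i$ that produce the required $\dot\ell_{ij}$. Choose
\[
\dot v_i=\frac{x_i-v_i}{1-s}.
\]
Then $n_{ij}\cdot(\dot v_j-\dot v_i)=(e_{ij}-\ell_{ij})/(1-s)$, which equals $\dot\ell_{ij}$ by (\ref{path}). The normals move with velocity
\begin{equation}\label{ndot}
\dot n_{ij}=-\dot n_{ji}=\frac{P_{ij}(x_j-x_i)}{(1-s)\ell_{ij}}.
\end{equation}

\emph{Step 4: tilting the boundaries cannot increase the value.} At fixed $\kappa$ we have $\dot c_{ij}=\dot e_{ij}/2$. By (\ref{var}) and the symmetry of $a$,
\[
g'(s)=\sum_{i<j}a_{ij}\big[\dot e_{ij}+\dot n_{ij}\cdot(\bar y_{ji}-\bar y_{ij})\big].
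\]
By (\ref{bary}) and (\ref{ndot}), the second term in brackets is a positive multiple of
\[
(P_{ij}x_j-P_{ij}x_i)\cdot\big(\nabla\Lambda_{ij}(P_{ij}x_j)-\nabla\Lambda_{ij}(P_{ij}x_i)\big).
\]
This is nonpositive because $\Lambda_{ij}$ is concave. For $m=1$ it is zero, since $P_{ij}=0$. With (\ref{path}) and (\ref{eta}), we obtain $g'(s)\le\eta\,\dot e_{kl}(s)$ for almost every $s$.

Integration gives $g(0)\ge g(1)+\eta\,(e_{kl}(0)-e_{kl}(1))$. Finally, $g(1)=V(D,d)$ and
\[
e_{kl}(0)-e_{kl}(1)=\frac{(d_{kl}-\sqrt{T_{kl}})^2}{2\sqrt{T_{kl}}}.
\]
This is the required inequality.\done

\subsection{Proof of Lemma 5: Reproducing hit rates in a reference geometry}

The vector $h$ is attainable at $D+\epsilon U$. Apply Lemma 4 with $\eta=0$ to $T+\epsilon U$ and $D+\epsilon U$, use Lemma 3, and let $\epsilon\to0$. This gives
\begin{equation}\label{allw}
V(T,e(T,D))\ge\sum_i\omega_i\log h_i\qquad\text{for every }\omega>0.
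\end{equation}

Let $S$ be the set of $u\in\R^{m+1}$ such that $u_i\le\log H_i(T,c)$ for all $i$, for some $c$ meeting $e(T,D)$. It is nonempty and lies in the nonpositive orthant. It is convex because each $\log H_i$ is concave. It is also closed: along a convergent sequence of points $u$, the bounds $\Phi(c_{ij})\ge\exp(u_i)$ and the budget keep the criteria bounded.

Suppose $\log h\notin S$. Then some $\omega$ satisfies $\omega\cdot\log h>\sup_{u\in S}\omega\cdot u$. Lowering a coordinate preserves membership in $S$, so $\omega\ge0$. Adding a small positive constant to every $\omega_i$ does not increase the supremum, and it preserves the strict inequality. For the resulting positive weights the supremum is $V(T,e(T,D))$, contrary to (\ref{allw}).\done

\subsection{Proof of Lemma 6: Distances between neighbors}

Take $\omega_i=\pi_ih_i$ and put $V_0=\sum_i\omega_i\log h_i$. By Lemma 2, the derivative of $\omega_i\log H_i$ in $c_{ij}$ at $c^*$ is $\ell_{ij}J_{ij}$. Concavity gives, for every budget $e$,
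\begin{equation}\label{upper}
V(T,e)\le V_0+\sum_{i<j}\ell_{ij}J_{ij}(e_{ij}-\ell_{ij}).
\end{equation}
In particular $V(T,\ell)=V_0$, attained at $c^*$.

Let $k,l$ be neighbors. Raising $c^*_{kl}$ strictly increases $H_k$ and leaves the other $H_i$ unchanged, so $\Delta_{kl}(T,\ell)>0$. By Lemma 3, $\Delta_{kl}\ge\eta>0$ throughout a neighborhood of $(T,\ell)$.

Put $D'=T+\theta(D-T)$ with $0<\theta<1$. By Theorem 1, $h\in\A(D')$. Fix $\theta$ so small that, for all small $\epsilon$, the path of Lemma 4 from $T+\epsilon U$ to $D'+\epsilon U$ stays in that neighborhood, together with its budgets. Apply Lemmas 3 and 4, let $\epsilon\to0$, and then use (\ref{upper}):
\[
V_0+\eta\,\frac{(\sqrt{D'_{kl}}-\ell_{kl})^2}{2\ell_{kl}}\ \le\ V(T,e(T,D'))\ \le\ V_0+\frac\theta2\ip J{D-T}=V_0.
\]
Hence $D'_{kl}=T_{kl}$, and so $D_{kl}=T_{kl}$.\done

\subsection{Proof of Lemma 7: From neighbors to all pairs}

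Realize $D^{1/2}$ by points $u_0=0,u_1,\dots,u_m$ that span $\R^p$, where $p\ge1$ is its dimension. The Gram matrices of $D^0$ and $D^1$ are positive semidefinite, so both vanish on the kernel of their average. There are therefore positive semidefinite quadratic forms $Q_0,Q_1$ on $\R^p$ with $D^k_{ij}=Q_k(u_j-u_i)$. The form $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$ is positive definite for $0<\lambda<1$. We must show that $q=Q_1-Q_0$ is zero.

After an invertible linear change of the evidence, the observer $(D^\lambda,\pi)$ maximizes
\[
u_i\cdot y-\psi_i(\lambda),\qquad \psi_i(\lambda)=\tfrac12Q_0(u_i)+\tfrac\lambda2q(u_i)-\log\pi_i,\qquad y\in\R^p.
\]
Call a list of values \emph{affine on} an index set $F$ if it agrees with an affine function at the points $u_i$, $i\in F$. If $(q(u_i))_i$ is not affine on $F$, then $\psi(\lambda)$ is affine on $F$ for at most one $\lambda$. There are finitely many sets $F$. So we can fix $\lambda\in(0,1)$ such that $(q(u_i))_i$ is affine on every set on which $\psi(\lambda)$ is.

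Consider the polyhedron
\[
\mathcal P=\operatorname{conv}\{(u_i,\psi_i(\lambda))\}+\big(\{0\}\times[0,\infty)\big)\subset\R^{p+1}.
\]
The winning responses at $y$ are those whose lifted points lie on the face exposed by $(y,-1)$. The observer is active, so every lifted point is a vertex. Each bounded edge is exposed by some vector $(y,-1)$, so its two endpoints are neighbors.

The bounded faces of $\mathcal P$ are graphs of affine functions, and their projections cover $\operatorname{conv}\{u_i\}$. One of them projects onto a $p$-dimensional polytope $\Pi$, with vertices $u_i$, $i\in F$. The list $\psi(\lambda)$ is affine on $F$. By the choice of $\lambda$, there is an affine function $a$ such that $q-a$ vanishes at every vertex of $\Pi$.

We show by induction that $q-a$ vanishes on the affine hull of every face of $\Pi$.
\begin{enumerate}[(i)]
\item An edge $[u_i,u_j]$ joins neighbors, so $q(u_j-u_i)=D^1_{ij}-D^0_{ij}=0$. Thus $q-a$ is affine along the line through this edge. It vanishes at two points of the line, and hence on all of it.
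\item A face of dimension at least two has at least three facets, which span distinct hyperplanes in its affine hull. A polynomial of degree at most two that vanishes on three distinct hyperplanes is zero.
\end{enumerate}
Taking the face $\Pi$ itself gives $q=a$ on $\R^p$. A quadratic form that is affine is zero, so $D^0=D^1$.\done

\end{document}
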